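# Two Seeds, One Reversal: Polynomial Deviation in Doubly Shuffled Packet Spraying

Claude

*Autonomous unpublished manuscript*

## Acknowledgments

The spray model, its two shuffle methods, and the suggestion of combining them are due to Luby and Byers [1].

## Abstract

The Whack-a-Mole algorithm assigns packets to paths with a bit-reversal counter over $m=2^\ell$ selection units. A source may apply a seeded affine map either before or after the reversal, and in both cases every path stays within $O(\log m)$ packets of its share. We determine what happens when it does both. There is a constant $\gamma$, with $0.346<\gamma<0.351$, such that the deviation, maximized over paths and path profiles, is $m^{\gamma+o(1)}$ for all but a vanishing fraction of seed pairs. The mean deviation over random seeds has the same exponent, even for two equal paths, and some seeds give deviation at least $2m/9$. We also show that two further reversals restore a logarithmic bound for every pair of seeds.

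## 1. Introduction

Deterministic packet spraying is useful because its errors are small in every window of packets. Its weakness is that synchronized sources make the same choices. Luby and Byers [1] address this with seeds. They give two seeded counters, with deviation at most $\ell$ and $2\ell$, and suggest that a source could hold two seeds and use both methods together. They give no formula or bound for the combination.

We analyze the most direct combination, which places one seed on each side of the bit reversal. Its typical deviation is a power of $m$, and the exponent is smaller than the $1/2$ of random spraying. It is the growth exponent of the $L^1$ norm of an exponential sum attached to bit reversal.

The closest earlier result is that of Aistleitner, Hofer and Larcher [2]. They show that, for almost every real dilation, the discrepancy exponent of the Thue–Morse integers is the $L^1$ exponent of a lacunary product studied by Fouvry and Mauduit. We take from their work the principle that rare large values of such a product govern the typical discrepancy. The bit-reversal sum was studied by Dartyge, Martin, Rivat, Shparlinski and Swaenepoel [3]. They record its product formula, its splitting identity, and the Cauchy–Schwarz bound that corresponds to $\gamma\le1/2$.

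The main new difficulty is that seeds are residues modulo $2^\ell$ rather than real numbers. We need small multiples of a typical seed to reach a sparse set, with essentially no loss in the size of the multiplier. For arbitrary sets this would follow from the Lindelöf hypothesis for characters modulo $2^\ell$. We prove it unconditionally for the sets that arise here, by following the carries in the multiplication.

## 2. Motivation

A path profile divides the balls $0,\dots,m-1$ into runs of consecutive balls, one run per path. Packet $j$ selects a ball $\sigma(j)$ and takes the path that owns it. Let $\theta$ reverse the $\ell$ bits of a residue modulo $m$. A seed is a pair $(sa,sb)$ of residues with $sb$ odd. The two methods of [1] are

$$\sigma(j)=\theta(sa+sb\cdot j)\qquad\text{and}\qquad \sigma(j)=sa+sb\cdot\theta(j)\bmod m .$$

A second seed is attractive because it lets sources differ in more ways. However, feeding one method into the other merges the two seeds into one. In one order the reversals cancel, and in the other order the affine maps compose. The simplest way to keep the seeds apart is to put a single reversal between them.

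## 3. Packet spraying with two seeds

All affine maps below are taken modulo $m$. Each of the following rules reduces to the two methods of [1] when one seed or the other is $(0,1)$.

### Combined shuffle

$$\sigma(j)=sa_2+sb_2\cdot\theta(sa_1+sb_1\cdot j).$$

### Nested shuffle

$$\sigma(j)=\theta\bigl(sa_2+sb_2\cdot\theta(sa_1+sb_1\cdot\theta(j))\bigr).$$

### Example bounds on spray deviations

**Definition.** For a cyclic interval $I$ of packet numbers and a cyclic interval $J$ of balls, let

$$\Delta(I,J)=\#\{j\in I:\sigma(j)\in J\}-\frac{|I||J|}{m}.$$

Put $\operatorname{dev}(J)=\max_I|\Delta(I,J)|$ and $D=\max_J\operatorname{dev}(J)$.

This agrees with the deviation of [1], since both equal the range of the running discrepancy of $J$, which has period $m$. An interval and its complement have equal deviation. Thus $D$ is the largest deviation of any path in any profile.

**Theorem.** *There is a constant $\gamma$, with $0.346<\gamma<0.351$, such that the following hold for the combined shuffle with independent uniformly random seeds, as $\ell\to\infty$.*

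*(a) We have $m^\gamma\ll\mathbb E D\ll\ell^2m^\gamma$. The same bounds hold for the mean deviation of a path in the profile $(1/2,1/2)$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that*

$$\Pr\bigl[m^{\gamma-\varepsilon}\le D\le m^{\gamma+\varepsilon}\bigr]=1-O_\varepsilon(m^{-\delta}).$$

The two parts are Lemmas 6 and 10. Lemma 11 shows that some seeds give $D\ge2m/9$, whereas the nested shuffle always has $D\le4\ell$.

The exponent is within $0.0025$ of $\log_2(4/\pi)$, but we do not obtain a closed form for it. The theorem is asymptotic and gives no useful constants for small $m$. Bad seeds are already visible there, however.

**Example (combined shuffle).** Let $m=1024$, with seeds $(0,3)$ and $(0,683)$. A path that owns the first $342$ balls receives all of the first $342$ packets, although its share is about $114$. Its deviation exceeds $227$. The bounds of [1] for a single seed are $10$ and $20$.

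## 4. Spray deviation bounds

Until Lemma 11 we consider only the combined shuffle. Put $a=sb_1^{-1}$ and $b=sb_2$, which are independent uniform odd residues modulo $m$. We write $\mathrm e(x)=e^{2\pi ix}$. Averages $\mathbb E$ are uniform unless stated otherwise.

**Definition.** Let $\theta_n$ be reversal on $n$ bits. Put

$$F_n(\alpha,\beta)=\Bigl|\sum_{z=0}^{2^n-1}\mathrm e(\alpha z+\beta\theta_n(z))\Bigr|=\prod_{i=0}^{n-1}2|\cos\pi y_i|,\qquad y_i=2^i\alpha+2^{n-1-i}\beta .$$

The product is obtained by summing over each bit of $z$. Let $\Lambda_n=\int_0^1\!\int_0^1F_n$, and write $F[u,v]=F_\ell(u/m,v/m)$.

### From deviation to exponential sums

The first two lemmas are forms of the Erdős–Turán–Koksma and Sobolev–Gallagher inequalities.

**Lemma 1.** *For all positive odd $h,k$,*

$$\frac{F[ha,kb]}{\pi^2hk}\le D\le\sum_{0<|h'|,|k'|\le m/2}\frac{F[h'a,k'b]}{4|h'k'|}.$$

*The lower bound also holds for the average over $sa_2$ of $\operatorname{dev}(\{0,\dots,m/2-1\})$.*

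*Proof.* The graph of $\sigma$ is a translate of $\{(az,b\theta(z))\}$. Hence $S(h,k)=\sum_j\mathrm e((hj+k\sigma(j))/m)$ has modulus $F[ha,kb]$. It vanishes when exactly one of $h,k$ is $0$ modulo $m$. Fourier inversion gives

$$\Delta(I,J)=\sum_{h,k\ne0\bmod m}\widehat{1_I}(h)\,\widehat{1_J}(k)\,S(h,k),\qquad |\widehat{1_I}(h)|=\frac{|\sin(\pi h|I|/m)|}{m|\sin(\pi h/m)|}.$$

For $0<|h|\le m/2$ the last quantity is at most $1/(2|h|)$, which proves the upper bound. If $|I|=m/2$ and $h$ is positive and odd, it is at least $1/(\pi h)$.

Now take $|I|=|J|=m/2$ and regard $\Delta$ as a function of the positions of $I$ and $J$. The mean of $|\Delta|$ is at least the modulus of any one Fourier coefficient. This proves both lower bounds, because varying $sa_2$ is the same as translating $J$. ∎

**Lemma 2.** *Let $P$ be a trigonometric polynomial of degree at most $M$ in each of two variables. Tile the torus by squares of side $s$, and choose one point in each closed square. The average of $|P|$ over these points differs from $\|P\|_1$ by at most $((1+2\pi Ms)^2-1)\|P\|_1$.*

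*Proof.* Let $z$ be the point chosen in a square $Q$. By the fundamental theorem of calculus in each variable,

$$\int_Q|P(z)-P(z')|\,dz'\le\int_Q\bigl(s|P_\alpha|+s|P_\beta|+s^2|P_{\alpha\beta}|\bigr).$$

Sum over $Q$. By Bernstein's inequality, each differentiation multiplies the $L^1$ norm by at most $2\pi M$. ∎

### The exponent

We build large values of $F_\ell$ from blocks of $w$ bits.

**Definition.** Let $w\ge13$ and $B=2^w$. A *digit* is an element of $\{0,\dots,B-1\}$. For digits $x,t<B/2$, let

$$W(x,t)=\min_{0\le\alpha',\beta'\le1/2}F_w\Bigl(\frac{x+\alpha'}B,\frac{t+\beta'}B\Bigr).$$

For all other pairs of digits, let $W(x,t)=0$.

**Lemma 3.** *(a) We have $\mathbb E_{x,t}W(x,t)\gg\Lambda_{w-12}$, with an absolute implied constant.*

*(b) Let $\ell=q+wR+1$ with $q,R\ge1$. Prescribe the digits*

$$x_j=\Bigl\lfloor \frac u{2^qB^j}\Bigr\rfloor\bmod B,\qquad t_j=\Bigl\lfloor\frac v{2B^{R-1-j}}\Bigr\rfloor\bmod B\qquad(0\le j<R).$$

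*At least one of the $4^q$ pairs of odd residues $(u,v)$ with these digits satisfies $F[u,v]\ge\prod_jW(x_j,t_j)$.*

*Proof.* (a) Write $x=\sum_i\xi_i2^{w-1-i}$ and $t=\sum_i\zeta_i2^i$ in binary. The phases are

$$y_i=2^{i-w}(x+\alpha')+2^{-1-i}(t+\beta').$$

Modulo $1$, the only bits that affect $y_i$ are $\xi_j$ with $j\ge i$ and $\zeta_j$ with $j\le i$. Flipping $\xi_i$ or $\zeta_i$ adds $1/2$ to $y_i$.

Set $\xi_0=\zeta_{w-1}=0$. Fix $\xi_6,\dots,\xi_{w-2}$ and $\zeta_1,\dots,\zeta_{w-7}$ arbitrarily. The factors with $6\le i\le w-7$ multiply to

$$F_{w-12}\bigl(2^{6-w}(x+\alpha'),\,2^{6-w}(t+\beta')\bigr).$$

The fixed bits confine its argument to a square of side $2^{7-w}$, and these squares tile the torus. Since $(1+\pi/16)^2-1<1/2$, Lemma 2 shows that the minima over the squares have average at least $\Lambda_{w-12}/2$.

Next choose $\xi_5,\dots,\xi_1,\zeta_0$, in that order, to control $y_5,\dots,y_1,y_0$. When a phase is being controlled, the undecided quantities among $\zeta_0,\xi_{w-1},\alpha',\beta'$ move it over an interval of length at most $3/8+2^{6-w}<2/5$. One value of the controlling bit therefore keeps it within $1/4+1/5$ of an integer. Its factor is then at least $2\cos(0.45\pi)>1/4$.

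Treat the last six phases symmetrically, using $\zeta_{w-6},\dots,\zeta_{w-2},\xi_{w-1}$. We have prescribed $14$ bits and lost a factor of at most $4^{12}$, which proves (a).

(b) We may assume that all the digits are below $B/2$. Take $u\equiv1\pmod{2^q}$. The factors of $F[u,v]$ with $1\le i\le wR$ form $R$ groups, whose products are

$$F_w\Bigl(\frac u{2^qB^{j+1}},\frac v{2B^{R-j}}\Bigr)=F_w\Bigl(\frac{x_j+\alpha'}B,\frac{t_j+\beta'}B\Bigr).$$

Here $\alpha'$ and $\beta'$ are the fractional parts of $u/(2^qB^j)$ and $v/(2B^{R-1-j})$. Both are at most $1/2$, so the group contributes at least $W(x_j,t_j)$.

Choose the top bit of $u$ to make the factor with $i=0$ at least $1$. Then choose the top $q$ bits of $v$, from lowest to highest, to do the same for the last $q$ factors. These choices do not affect the groups. ∎

**Lemma 4.** *There is a constant $\gamma$ with $\Lambda_n\asymp2^{\gamma n}$. For $\ell\ge15$ we also have $\mathbb E_{a,b}F[a,b]\gg m^\gamma$.*

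*Proof.* Write $\alpha=(u+\alpha')/2^n$ and $\beta=(v+\beta')/2^{n'}$, with $u,v$ integers and $\alpha',\beta'\in[0,1)$. Then

$$F_{n+n'}(\alpha,\beta)=F_n(\alpha,\beta')F_{n'}(\alpha',\beta).$$

By Lemma 2 in one variable, the average over $u,v$ is $\ll\int F_n(\cdot,\beta')\int F_{n'}(\alpha',\cdot)$. Integrating gives $\Lambda_{n+n'}\ll\Lambda_n\Lambda_{n'}$. By Fekete's lemma, $\gamma=\lim n^{-1}\log_2\Lambda_n$ exists and $\Lambda_n\gg2^{\gamma n}$.

For $\ell=wR+2$, Lemmas 2 and 3(b) give

$$\Lambda_\ell\gg\mathbb E_{a,b}F[a,b]\ge\tfrac14(\mathbb EW)^R.$$

Letting $R\to\infty$ shows that $\mathbb EW\le2^{\gamma w}$. Lemma 3(a) then gives $\Lambda_{w-12}\ll2^{\gamma w}$. Taking $R=1$ instead gives $\mathbb E F[a,b]\gg\Lambda_{\ell-14}\gg m^\gamma$. ∎

If the phases $y_i$ were independent, $\Lambda_n$ would equal $(4/\pi)^n$. Their dependence changes the growth rate very little.

**Lemma 5.** *We have $|\gamma-\log_2(4/\pi)|<0.00246$. In particular, $0.346<\gamma<0.351$.*

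*Proof.* The function $G(y)=\frac\pi2|\cos\pi y|$ has Fourier coefficients $c_k=(-1)^{k+1}/(4k^2-1)$. Put $d_k=|c_k|$. Then

$$\sum_kd_k\mathrm e(ky)=2-\tfrac\pi2|\sin\pi y|,\qquad\sum_{k\text{ odd}}d_k\mathrm e(ky)=\tfrac\pi4\bigl(|\cos\pi y|-|\sin\pi y|\bigr).$$

Squaring these identities and comparing coefficients gives, for integers $s\neq0$,

$$\sum_kd_kd_{2s+k}=4d_{2s},\qquad\sum_{k\text{ odd}}d_kd_{2s+k}=\tfrac\pi8d_s.\tag{1}$$

For integers $r,s$, define

$$V_n(r,s)=(\pi/4)^n\iint F_n(\alpha,\beta)\,\mathrm e(r\alpha+2^ns\beta)\,d\alpha\,d\beta,\qquad Z_n=V_n(0,0).$$

Positivity of $F_n$ gives $|V_n(r,s)|\le Z_n$. Expanding the first factor of $F_{n+1}$ gives

$$V_{n+1}(r,s)=\sum_{k\equiv r\ (2)}c_k\,V_n\Bigl(\frac{r+k}2,\,2s+k\Bigr).\tag{2}$$

We prove by induction that, for $s\ne0$,

$$|V_n(r,s)|\le\begin{cases}0.16\,d_sZ_n&r\text{ odd},\\0.4\,d_sZ_n&r\text{ even}.\end{cases}$$

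For $n=0$ the left side is zero. Assume the claim for $n$. For $j\ge2$ we have $d_{2j}\le4/(63j^2)$, so $\sum_{j\ge2}d_{2j}^2<1/3000$. By (2),

$$|Z_{n+1}-Z_n|\le\sum_{j\ne0}d_{2j}|V_n(j,2j)|\le2\Bigl(\frac{0.16}{225}+\frac{0.4}{3000}\Bigr)Z_n<0.0017Z_n.\tag{3}$$

For odd $r$, (1) and (2) give $|V_{n+1}(r,s)|\le0.4\cdot\frac\pi8d_sZ_n<0.158\,d_sZ_n$. For even $r$, separate the term $k=-2s$ and use $d_{2s}\le d_s/4$:

$$|V_{n+1}(r,s)|\le\Bigl(d_{2s}+0.4\bigl(3d_{2s}-\tfrac\pi8d_s\bigr)\Bigr)Z_n<0.393\,d_sZ_n.$$

Since $Z_n<Z_{n+1}/0.9983$, the induction is complete. Thus (3) holds for all $n$, and the lemma follows from $\Lambda_n=(4/\pi)^nZ_n$. ∎

**Lemma 6.** *Part (a) of the theorem holds.*

*Proof.* The lower bounds follow from Lemma 4 and Lemma 1 with $h=k=1$.

For the upper bound, consider the $h$ with $0<|h|\le m/2$ that are exactly divisible by $2^s$. Their weights $1/|h|$ sum to $O(\ell2^{-s})$. For each of them, $ha$ is uniform on the $m/2^{s+1}$ residues exactly divisible by $2^s$. So, after averaging over $a$, every residue has weight $O(\ell/m)$. The same holds for $kb$. Lemmas 1, 2 and 4 now give

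$$\mathbb ED\ll\frac{\ell^2}{m^2}\sum_{u,v\bmod m}F[u,v]\ll\ell^2\Lambda_\ell\ll\ell^2m^\gamma.\qquad∎$$

### Small multiples and digit sets

A large mean could be caused by a few bad seeds. To exclude this, we show that small multiples of a seed meet a digit-defined set almost independently of one another.

In the next two lemmas, $B=2^w$ and $q\ge1$ are fixed, and implied constants may depend on them. Put $M_i=2^qB^i$ and $[u]_i=\lfloor u/M_i\rfloor\bmod B$.

**Definition.** Let $\Gamma$ be a nonnegative function on pairs of digits, with mean $1$ and $\Gamma\le B^{1/3}$. For a positive odd integer $\rho$, define

$$K_i(\rho)=\mathbb E_u\prod_{k<i}\Gamma([u]_k,[\rho u]_k),$$

where $u$ ranges over the odd integers in $[0,M_i)$.

The next lemma says that, for most $\rho$, this correlation stops growing after an initial stretch of digits. One block of digits spreads out the carry. The following block makes the next digit nearly uniform, by a second-moment computation like that in the leftover hash lemma [4].

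**Lemma 7.** *Let $1\le L\le R$ and $N=B^L$. For $\rho$ outside a fraction $O(R^3N^{-1/3})$ of the odd residue classes modulo $M_{2L}$,*

$$K_R(\rho)\le3\sum_{i=0}^{2L}K_i(\rho).$$

*Proof.* **Adding one digit.** Let $u<M_i$, and let $x$ be a digit. Replacing $u$ by $u+M_ix$ leaves the digits of $\rho u$ below position $i$ unchanged, and adds $\rho x$ to digit $i$. The function $d\mapsto\mathbb E_x\Gamma(x,d+\rho x)$ on $\mathbb Z/B$ is nonnegative with mean $1$, so its Fourier coefficients have modulus at most $1$. Therefore

$$K_{i+1}\le K_i+\sum_{j=1}^{B-1}|S_{i,j}|,\qquad S_{i,j}=\mathbb E_u\,\mathrm e\Bigl(\frac{j[\rho u]_i}B\Bigr)\prod_{k<i}\Gamma([u]_k,[\rho u]_k).\tag{4}$$

**Splitting off two blocks.** For residues $x,x'$ modulo $N$, let $\Gamma_L(x,x')$ be the product of $\Gamma$ over their $L$ pairs of base-$B$ digits. It has mean $1$ and is at most $N^{1/3}$. Put

$$\Psi_j(y,z)=\Gamma_L(y,z)\,\mathrm e\Bigl(\frac{j\lfloor z/N\rfloor}B\Bigr),\qquad\Phi_j(c)=\mathbb E_{0\le y<N}\Psi_j(y,\rho y+c).$$

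The function $|\Phi_j|$ has period $N$. Write $\|\Phi_j\|^2$ for its mean square.

For $i\ge2L$, write $u=z+M_{i-2L}(x+Ny)$ with $0\le z<M_{i-2L}$ and $0\le x,y<N$. In the product $\rho u$, the carries entering the two blocks are

$$c=\lfloor\rho z/M_{i-2L}\rfloor\qquad\text{and}\qquad c'=\lfloor(\rho x+c)/N\rfloor.$$

Let $\omega(z)$ be the product of the first $i-2L$ factors $\Gamma$. Then

$$S_{i,j}=\mathbb E_{z,x}\,\omega(z)\,\Gamma_L(x,\rho x+c)\,\Phi_j(c'),$$

where $\mathbb E\,\omega=K_{i-2L}$ and $\mathbb E\,\omega\Gamma_L=K_{i-L}$.

Let $\nu(\rho)$ count the integers $d\in[0,N)$ for which $\rho d$ is at distance less than $N$ from a multiple of $N^2$. If two values of $x$ give the same $c'$ modulo $N$, their difference is such a $d$. So, for each $c$, the map $x\mapsto c'\bmod N$ is at most $\nu$-to-one. Cauchy–Schwarz with weight $\omega\Gamma_L$ now gives

$$|S_{i,j}|^2\le K_{i-L}\,K_{i-2L}\,N^{1/3}\nu\,\|\Phi_j\|^2.$$

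Put $\tau(\rho)=BN^{1/3}\nu\sum_j\|\Phi_j\|^2$, which depends only on $\rho$ modulo $N^2$. By (4),

$$K_{i+1}\le(1+\sqrt\tau)\max_{k\le i}K_k\qquad(i\ge2L).$$

The required inequality therefore holds whenever $\tau\le R^{-2}$.

**Averaging over $\rho$.** Expand $\mathbb E_\rho\|\Phi_j\|^2$, taking the carry uniform modulo $NB$. The term belonging to $y,y'$ is

$$\mathbb E_\rho\,\mathbb E_{z\bmod NB}\,\Psi_j(y,z)\,\overline{\Psi_j(y',z+\rho(y'-y))}.$$

Suppose $y\ne y'$. Then $N\nmid y'-y$, so the distribution of $\rho(y'-y)$ modulo $NB$ is invariant under adding $N$. This shift multiplies the term by $\mathrm e(-j/B)\ne1$, so the term is zero. Only the diagonal remains, and

$$\mathbb E_\rho\|\Phi_j\|^2=N^{-1}\,\mathbb E\,\Gamma_L^2\le N^{-2/3}.$$

Now condition on $\rho$ modulo $NB$, which determines every $\Phi_j$. For $0<d<N$, the residue $\rho d$ modulo $N^2$ is uniform on a progression of spacing $\min\{N^2,NB\gcd(d,N)\}\ge2N$. Hence $d$ is counted by $\nu$ with probability at most $B\gcd(d,N)/N$. Summing over $d$, the conditional mean of $\nu$ is $O(L)$.

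It follows that $\mathbb E\tau\ll RN^{-1/3}$, and Markov's inequality finishes the proof. ∎

**Lemma 8.** *Fix $0<\eta\le1$. Let $\phi_t$, for $t$ in a finite set $\mathcal T$, be functions on the digits with mean $1$ and values in $[0,B^\eta]$. Suppose that*

$$\Gamma(x,x'):=\mathbb E_t\,\phi_t(x)\phi_t(x')\le B^{1/3}\quad\text{for all }x,x'.$$

*For $\mathbf t\in\mathcal T^R$, put $f_{\mathbf t}(u)=\prod_{i<R}\phi_{t_i}([u]_i)$. For all large $R$ there is a nonempty set $\mathcal H$ of odd primes, each at most $B^{\eta R+1}$, such that*

$$\mathbb E_{\mathbf t}\,\mathbb E_{a\text{ odd}\bmod M_R}\bigl(\mathbb E_{h\in\mathcal H}f_{\mathbf t}(ha)\bigr)^2\ll_\eta R^6.$$

*Proof.* Let $L=\lceil\eta R\rceil$, $N=B^L$ and $M=M_R$, so that $f_{\mathbf t}\le N$. Let $\mathcal P$ be the set of primes in $(N/2,N]$, which has size $\gg N/R$. When the square is expanded, the pair $h,h'$ contributes $K_R(h'/h)$. Here the quotient is taken modulo a sufficiently high power of $2$.

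**A bound for every pair.** Let $f^+$ be $f_{\mathbf t}$ with its first $L$ factors removed. Regard it as an $M$-periodic step function of a real variable, and put $f^*(x)=f^+(x)+f^+(x-N)$. Then $f^*$ has mean $2$ and mean square at most $4N$. Its variation over a period is at most $4M$, so $|\widehat{f^*}(n)|\le M/|n|$. Define

$$X_h=\mathbb E_{\mathbf t}\sum_{h\mid n}|\widehat{f^*}(n)|^2.$$

The frequencies $n=0$ and $|n|>M^2$ contribute at most $6$. Every other $n$ has $O(1)$ prime factors in $\mathcal P$. So the average of $X_h$ over $\mathcal P$ is $O(1+N/|\mathcal P|)=O(R)$. Choose $\mathcal H$ to contain at least half of $\mathcal P$, with $X_h\ll R$ for every member.

For $x\in[a,a+1)$ we have $hx-N<ha\le hx$. The steps of $f^+$ have length $M_L>N$, so one of these two endpoints lies in the same step as $ha$. Thus $f^+(ha)\le f^*(hx)$. For distinct $h,h'\in\mathcal H$, bound the first $L$ factors $\Gamma$ by $N^{1/3}$ to obtain

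$$
\begin{aligned}
K_R(h'/h)&\le2N^{1/3}\,\mathbb E_{\mathbf t}\frac1M\int_0^Mf^*(hx)f^*(h'x)\,dx\\
&=2N^{1/3}\,\mathbb E_{\mathbf t}\sum_n\widehat{f^*}(h'n)\overline{\widehat{f^*}(hn)}\\
&\le2N^{1/3}\sqrt{X_hX_{h'}}\ll RN^{1/3}.
\end{aligned}\tag{5}
$$

**Averaging over pairs.** Ordered pairs of distinct primes in $\mathcal H$ have distinct quotients modulo $M_{2L}$. Indeed, a congruence between two products smaller than $M_{2L}$ is an equality. There are $\gg N^2/R^2$ such pairs and $O(N^2)$ odd classes. So the average of a nonnegative function over these quotients is $O(R^2)$ times its average over all odd classes.

For uniform odd $\rho$ and $i\le2L$, the residues $u$ and $\rho u$ are independent, so $\mathbb E_\rho K_i=1$. The contributions to the second moment are therefore as follows.

- Pairs satisfying the inequality of Lemma 7 contribute $O(R^3)$.
- The other pairs with $h\ne h'$ form a fraction $O(R^5N^{-1/3})$, and contribute $O(R^6)$ by (5).
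- Pairs with $h=h'$ contribute at most $N/|\mathcal H|=O(R)$. ∎

### Almost all seeds

The inequality $\gamma>1/3$ is what allows Lemma 8 to be applied to the large values of $F$.

**Lemma 9.** *Fix $0<\varepsilon<\gamma-1/3$. For large $\ell$, a fraction $\gg_\varepsilon\ell^{-18}$ of the odd pairs $(a,b)$ admit positive odd $h,k$ with*

$$F[ha,kb]\gg_\varepsilon hk\,m^{\gamma-\varepsilon}.$$

*Proof.* **Choosing the digit set.** We have $W\le B$, and $\mathbb EW\gg B^\gamma$ by Lemmas 3 and 4. Values of $W$ below $1$ contribute at most $1$ to this mean. Sort the other values dyadically, and then sort the rows of each level set dyadically by size. For large $w$ this gives numbers $T,\mu_1,\mu_2$ and a set $\mathcal T$ of $\mu_2B$ digits such that

- for each $t\in\mathcal T$, the set $E_t=\{x:T\le W(x,t)<2T\}$ has at least $\mu_1B$ elements;
- $Q:=T\mu_1\mu_2\gg B^\gamma/w^2$.

Fix $w$ so large that $Q\ge4B^{\gamma-\varepsilon}$. In particular, $Q^2\ge B^{2/3}$.

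By Parseval's identity, $F_w(x/B,t/B)$ has mean square $B$ along every row and every column. So $W\ge T$ on at most a fraction $B/T^2$ of any row or column. The row bound gives $T^2\mu_1\le B$, and hence

$$\mu_1\mu_2^2\ge Q^2/B\ge B^{-1/3}.\tag{6}$$

Let $\phi_t$ be the indicator of $E_t$, scaled to have mean $1$. The column bound gives

$$\mathbb E_{t\in\mathcal T}\,\phi_t(x)\phi_t(x')\le\frac{B}{T^2\mu_1^2\mu_2}\le\frac B{Q^2}\le B^{1/3}.\tag{7}$$

Write $\ell=q+wR+1$ with $1\le q\le w$, and apply Lemma 8 twice. First apply it to the functions $\phi_t$, with $B^\eta=2/\mu_1$, to obtain a set $\mathcal H_1$. Then apply it to the single function $1_{\mathcal T}/\mu_2$, with $1$ in place of $q$ and $B^\eta=2/\mu_2$, to obtain a set $\mathcal H_2$. The hypotheses follow from (6) and (7). Let $g$ denote the digit product in the second application.

**The first multiplier.** Draw an odd residue $v$ with density $g$. Its digits $\mathbf t$, indexed as in Lemma 3, are uniform on $\mathcal T^R$. Given $v$, draw an odd residue $u$ with density $f_{\mathbf t}$. Given all the digits, the remaining bits are uniform. By Lemma 3(b), the event $A=\{F[u,v]\ge T^R\}$ has probability at least $4^{-q}$.

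Let $A_1$ be the set of $(a,v)$ such that $(ha,v)\in A$ for some $h\in\mathcal H_1$. Let $p_1$ be its probability when $a$ is uniform and $v$ has density $g$. Multiplication by $h$ permutes the odd residues, so Cauchy–Schwarz and Lemma 8 give

$$4^{-q}\le\mathbb E_{a,v}\bigl[g(v)\,1_{A_1}(a,v)\,\mathbb E_{h\in\mathcal H_1}f_{\mathbf t}(ha)\bigr]\ll\sqrt{p_1R^6}.$$

Thus $p_1\gg R^{-6}$.

**The second multiplier.** Let $A_2$ be the set of $(a,b)$ such that $(a,kb)\in A_1$ for some $k\in\mathcal H_2$. Let $p_2$ be its uniform density. In the same way,

$$p_1\le\mathbb E_{a,b}\bigl[1_{A_2}(a,b)\,\mathbb E_{k\in\mathcal H_2}g(kb)\bigr]\ll\sqrt{p_2R^6},$$

so $p_2\gg R^{-18}$. Every pair in $A_2$ has multipliers $h\le B(2/\mu_1)^R$ and $k\le B(2/\mu_2)^R$ with $F[ha,kb]\ge T^R$. For these multipliers,

$$\frac{F[ha,kb]}{hk}\ge B^{-2}(Q/4)^R\gg m^{\gamma-\varepsilon}.\qquad∎$$

To pass to almost all pairs we use a bound of Banks and Shparlinski [5, Theorem 2.1], which refines work of Postnikov, Gallagher and Iwaniec. There are absolute constants $n_0,\xi_0>0$ such that every primitive character $\chi$ modulo $2^n$ satisfies

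$$\sum_{h\le H}\chi(h)\ll H^{1-\xi_0(\log_2H/n)^2}\qquad(2^{n_0}\le H\le2^n).\tag{8}$$

**Lemma 10.** *Part (b) of the theorem holds.*

*Proof.* The upper bound follows from Lemma 6 and Markov's inequality.

For the lower bound, take $\varepsilon$ as in Lemma 9 and put $H=\lfloor m^\varepsilon\rfloor$. There is $\delta>0$ such that every nonprincipal character modulo $m$ has average $O(m^{-\delta})$ over the odd $h\le H$. This follows from (8) when the conductor is at least $H$, and from the Pólya–Vinogradov inequality otherwise.

Let $A$ be the set of pairs given by Lemma 9, with density $p\gg\ell^{-18}$. Define

$$U(a,b)=\mathbb E_{h_0,k_0\le H\text{ odd}}\,1_A(h_0a,k_0b).$$

Expanding $1_A$ in pairs of characters shows that $U$ has mean $p$ and variance $O(pm^{-2\delta})$. By Chebyshev's inequality, $U>0$ outside a fraction $O(\ell^{18}m^{-2\delta})$ of the pairs.

Suppose $U(a,b)>0$. Choose $h_0,k_0\le H$ with $(h_0a,k_0b)\in A$, and take the multipliers $h,k$ that Lemma 9 gives for this pair. Lemma 1, applied to $hh_0$ and $kk_0$, gives $D\gg m^{\gamma-3\varepsilon}$. Since $\varepsilon$ can be arbitrarily small, the lemma follows. ∎

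### Bad seeds and the nested shuffle

**Lemma 11.** *The combined shuffle with seeds $(0,3)$ and $(0,3^{-1}\bmod m)$ has $D\ge2m/9$. The nested shuffle has $D\le4\ell$ for all seeds.*

*Proof.* Since $2\equiv-1\pmod3$, reversal preserves divisibility by $3$, as noted in [3]. For $0\le j<m/3$, the integer $\theta(3j)$ is therefore a multiple of $3$, and $\sigma(j)=\theta(3j)/3<m/3$. With $p=\lceil m/3\rceil$, the first $p$ packets all select among the first $p$ balls. Hence $D\ge p(1-p/m)\ge2m/9$.

For the nested shuffle we use the interval decomposition of [1]. The intervals of level $e$ are the $2^e$ sets of balls with prescribed top $e$ bits. As $j$ runs through an aligned block of $2^e$ packets, $\theta(j)$ runs through a residue class modulo $2^{\ell-e}$. The first affine map sends it to another such class, which meets each interval of level $e$ once.

The map $x\mapsto\theta(sa_2+sb_2\theta(x))$ permutes these intervals, because an affine map with odd multiplier permutes the residues modulo $2^e$. So every aligned block of $2^e$ packets selects each interval of level $e$ exactly once. The running discrepancy of such an interval stays in $[-1,1]$, and its deviation is at most $2$. Every run of consecutive balls is a disjoint union of at most $2\ell$ of these intervals, so $D\le4\ell$. ∎
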